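# Delay as Payoff under Congestion: The Price of Delay Is Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-armed bandits in which the cost of an action is the time until its feedback arrives, as in packet routing. When routes do not queue, it is known that this delay adds only about $d^*$ to the regret, where $d^*$ is the mean delay of the best route. We show that once routes queue and packets are acknowledged in order, the price of delay is exponential, and we determine the exponent.

For $K$ disjoint routes with service times at most $D$, where $D\ge K^2$, the best achievable peak delay is $D^{\Theta(\sqrt K)}$. The lower bound holds for fixed, deterministic routes, one of which has delay zero. For routes that share resources and can carry the traffic at load $1-\epsilon$, the best achievable peak delay is $K^{\alpha+O(1)}$, for an explicit exponent $\alpha\sim(D-1)/(2\epsilon)$. This upper bound holds for every acyclic fork–join network, with stochastic or adversarial service times. In both settings polynomial delay is achievable if each packet's delay is announced when it is sent, or if the sender may hold packets back.

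## 1 Introduction

In a multi-armed bandit (MAB) with delayed feedback, the agent learns the outcome of an action only some time after taking it. A recurring conclusion of the stochastic theory is that this is cheap: the delay contributes an additive term to the regret [2, 3]. Schlisselberg, Cohen, Lancewicki and Mansour [1] sharpened this conclusion when the delay is itself the payoff. Their example for costs is routing. An arm is a route, and a packet's round-trip time is both what the sender pays and how long it waits to find out. They showed that the additive term is, up to logarithms, at most the mean delay $d^*$ of the best route.

That model draws each delay afresh from a fixed distribution, so a route is equally fast however much traffic it receives. In a network, excess traffic queues. A bad choice then creates a backlog, the backlog slows the feedback, and the sender repeats the bad choice for longer. This paper determines what that loop costs.

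We keep the protocol of [1]: one packet is sent per step, and its delay is both its cost and its only feedback. We add first-in-first-out queues, and we acknowledge packets in order, as a reliable stream with cumulative acknowledgments does. The parameter $D$ now bounds the service time of one packet. The delay itself is unbounded.

| Setting | Price |
|---|---|
| No queues [1] | additive regret $\tilde O(d^*)$ |
| Queues, with delays announced at once or packets held back (Theorem 5.4) | polynomial peak delay |
| Queues, disjoint routes, $D\ge K^2$ (Theorems 4.2 and 4.3) | peak delay $D^{\Theta(\sqrt K)}$ |
| Queues, shared resources (Theorems 5.3 and 5.5) | peak delay $K^{\alpha+O(1)}$ |

*Table 1. The price of delay as cost. Factors logarithmic in the horizon are omitted. The third row is for fixed load. The last row is for fixed load and fixed $D$, and its $O(1)$ is an absolute constant.*

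### 1.1 Our Contributions

1. **Disjoint routes.** For every algorithm there are $K$ fixed routes, one with delay zero, on which the peak delay is $(D/K)^{\Omega(\sqrt K)}$ with probability at least $1/2$. An algorithm based on patience sorting achieves $D^{O(\sqrt K)}$ with high probability.

2. **Shared resources.** Suppose some mixture of the arms has load $\rho=1-\epsilon$. Let $\operatorname{kl}$ be the binary relative entropy, and define
$$
\alpha=\sup_{1<y<D}\ \frac{\log y}{\operatorname{kl}(\rho/D,\;y/D)}. \tag{1}
$$
We achieve peak delay $K^{\alpha}$ times a fixed polynomial, and we show that $K^{\alpha-o(1)}$ is necessary. As $\epsilon\to0$ with $D$ fixed, a second-order expansion gives $\alpha\sim(D-1)/(2\epsilon)$. For example, with $D=2$ and load $0.99$ the exponent is about $50$.

3. **The cause of the blow-up.** The same numbers $d_t$, revealed immediately, suffice for polynomial delay. So the exponential price comes from the timing of the feedback. It also disappears if the sender can limit the number of packets in flight, which gives a learning-theoretic reason for congestion windows.

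### 1.2 Queues vs. No Queues: Intuition

Suppose $N$ packets are in flight, and the current routing needs $y>1$ time units per packet. The sender learns about its latest choice only after about $yN$ steps. It must send $yN$ more packets in that time. A mistake therefore *multiplies* the backlog by $y$, and the peak delay is exponential in the number of round trips needed to learn.

Many round trips are needed because an in-order acknowledgment reports only the worst queue. This reverses the asymmetry between cost and reward found in [1]. There, fast arms reveal themselves first. Here the slowest route is identified in one round trip, while the fastest is hidden behind the others.

**Paper organization.** Section 2 covers related work and Section 3 defines the model. Section 4 treats disjoint routes and Section 5 treats general networks, each with an algorithm followed by a lower bound. Section 6 discusses limitations. Two technical lemmas are proved in the appendix.

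## 2 Related Work

Payoff-dependent delays were studied by Lancewicki et al. [3], and delay as reward by Tang et al. [4]. Following [1], Zhang et al. [5] treated delay as payoff in linear and contextual bandits. Recent work considers linear bandits under several delay models [6] and learning without feedback from the optimal arm [7]. Van der Hoeven and Cesa-Bianchi [8] allow adversarial arm-dependent delays. These works do not model queues created by the agent's earlier actions.

In the literature on learning in queues, the learner usually observes individual service outcomes [9, 10, 11]. The closest dispatching model is that of Choudhury et al. [10], where the service time of each departed job is observed. The closest performance measure is the transient cost of learning of Freund et al. [11]. They prove a lower bound of $\Omega(K/\epsilon)$ and upper bounds that scale as $\tilde O(1/\epsilon)$ in the slack, including for networks. Fu and Modiano [12] do let queueing delay the feedback, but their unknown is a utility function and their controller chooses the admitted rate. We know of no earlier superpolynomial lower bound for learning to route. Exponential transients are known in the control of unknown linear systems [13, 14], where they come from unstable dynamics. Like our second algorithm, [14] maintains a shrinking set of consistent hypotheses.

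Our proofs borrow several ideas.

- The networks are the acyclic fork–join networks of [15]. The load condition follows adversarial queueing theory [16], and the comparison with a single queue of batches follows Baccelli and Foss [17].
- Section 4.1 uses patience sorting [18]. The last step of Section 4.2 resembles the $\sqrt n$ bound on the total influence of a monotone Boolean function.
- Section 5.1 uses one-point gradient estimates [19] and the totally corrective entropy projections of [20].
- Section 5.3 uses Nemirovski's staircase of hidden constraints [21]. Its counting step is the one behind the threshold for random $0/1$ polytopes [22].

## 3 Problem Setup

There are $K\ge2$ arms and $m$ *stations*, which are the vertices of a directed acyclic graph. Every directed path contains at most $h$ stations. Packet $t$ is sent at time $t$ using an arm $i_t$. It needs service time $s_t(i_t,j)\in[0,D]$ at station $j$, where $D\ge2$. This time is zero if the route does not use the station.

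Each station serves packets in the order they were sent. A packet can start at a station once it has finished at all predecessors of that station. With $C_{0,j}=0$, the finishing times are
$$
C_{t,j}=s_t(i_t,j)+\max\Big\{t,\ C_{t-1,j},\ \max_{j'\to j}C_{t,j'}\Big\}. \tag{2}
$$
Packet $t$ is acknowledged at time $C_t=\max_jC_{t,j}$, and its delay is $d_t=C_t-t$. The sequence $C_t$ is nondecreasing, and $C_t$ depends only on packets $1,\dots,t$.

> **Protocol 1.** For $t=1,\dots,T$:
> 1. The agent observes $\{(u,C_u):u<t,\ C_u\le t\}$.
> 2. The agent picks $i_t\in[K]$ and sends packet $t$.
> 3. The agent incurs the cost $d_t$.

The matrices $s_t$ are independent, with arbitrary means $\mu_t(i,j)$. This covers i.i.d. service times and an oblivious adversary. A *mixture* is a probability distribution on the arms.

**Definition 3.1.** The network has *load* $\rho=1-\epsilon\in(0,1)$ and *burst* $B\ge0$ if some mixture $x^*$ satisfies
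$$
\sum_{t\in I}\langle x^*,\mu_t(\cdot,j)\rangle\le\rho|I|+B
$$
for every station $j$ and every interval $I\subseteq[T]$.

The agent knows $K,T,D,\rho,B,m,h$, but not the graph or the service times. Our lower bounds hold even if it knows the graph. We measure the peak delay $d_{\max}=\max_{t\le T}d_t$ and the total cost $\sum_td_t$.

Logarithms are natural, and $\Lambda=\log(2mKT^2)$. We use the Azuma–Hoeffding inequality in the following form. A sum of $n$ adapted variables, each lying in an interval of length $c$, is within $c\sqrt{n\Lambda}$ of the sum of their conditional means, except with probability $2e^{-2\Lambda}$.

## 4 Disjoint Routes

In this section $m=K$, the graph has no edges, and arm $i$ uses only station $i$, which we call link $i$. Its service times $s_t(i)$ are i.i.d. with mean $\mu_i$. We take $B=0$, so $x_i^*\mu_i\le\rho$ for all $i$.

Let $f_t$ be the time at which packet $t$ leaves its own link. Then (2) becomes
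$$
f_t=\max_{u\le t:\ i_u=i_t}\Big\{u+\sum_{v=u}^t\mathbf 1[i_v=i_t]\,s_v(i_t)\Big\},\qquad C_t=\max_{u\le t}f_u. \tag{3}
$$
Packet $t$ is a *record* if $f_t>C_{t-1}$.

### 4.1 Random Sweep Algorithm

A link becomes visible when it sets a record. The algorithm sweeps over the unmeasured links, always in the same random order, until each has set one.

> **Algorithm 1: Random Sweep.**
> Set $n_0=\lceil16D^2\Lambda/\epsilon^2\rceil$ and $S=[K]$. Draw a uniformly random order of the arms.
>
> While $S\neq\emptyset$, perform the following round.
> 1. Let $t_0$ be the number of packets sent so far, and set $n=\lceil8D(t_0+n_0)\rceil$.
> 2. For each $i\in S$ in order, send a *run* of $n+n_0$ packets on link $i$. The first $n$ form its *head* and the rest its *tail*.
> 3. Send on link 1 until all these runs are acknowledged.
> 4. Remove from $S$ each $i$ whose head contains a record. Let $\hat\mu_i$ be the average of $C_t-\max\{C_{t-1},t\}$ over its tail.
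>
> Afterwards, draw arms independently from $x_i\propto1/(\hat\mu_i+\epsilon/4)$.

Let $G$ be the event that $\big|\sum_{t\in I}(s_t(i)-\mu_i)\big|\le D\sqrt{|I|\Lambda}$ for all links $i$ and all intervals $I\subseteq[T]$. It fails with probability at most $1/(2T^2)$.

**Lemma 4.1.** *Assume $G$. Every removed arm has $|\hat\mu_i-\mu_i|\le\epsilon/4$. A completed round removes each $i\in S$ whose mean is at least the mean of every arm before it in $S$.*

**Proof.** After a record in a run, each later packet $t$ of that run has $C_t=f_t=\max\{C_{t-1},t\}+s_t(i)$. So $\hat\mu_i$ is an average of $n_0$ consecutive service times, and the first claim follows from $G$.

For the second claim, let the run of arm $l$ begin with packet $a_l+1$. On any interval inside a head, the deviation in $G$ is at most $n/4$. Packets from earlier rounds and the tail together contribute work at most $D(t_0+n_0)\le n/8$. By (3), the whole run of $l$ therefore finishes by time
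$$
a_l+1+n\max\{1,\mu_l\}+3n/8.
$$
The last packet in the head of $i$ finishes no earlier than
$$
a_i+n\max\{1,\mu_i\}-n/4.
$$
If $l$ precedes $i$, then $a_i\ge a_l+n+1$ and $\mu_i\ge\mu_l$, so the second quantity is larger. It also exceeds $C_{t_0}\le t_0+n/8$. Hence the head of $i$ contains a record. ∎

**Theorem 4.2.** *Let $\delta\in(0,1)$ and $R=\lceil6\sqrt K+\log(1/\delta)\rceil$. With probability at least $1-\delta-T^{-2}$, Random Sweep has*
$$
d_{\max}\le Dn_0\,(30KD^2)^R.
$$

**Proof.** Assume $G$. By Lemma 4.1, an arm that survives a round is preceded in that round by an arm of strictly larger mean. By induction, if round $R$ begins, then the random order contains $R$ arms with strictly decreasing means. The probability that such arms exist is at most
$$
\binom KR\frac1{R!}\le\Big(\frac{e^2K}{R^2}\Big)^R\le e^{-R}\le\delta.
$$

The runs of a round end by packet $2Kn$, so they are acknowledged by time $2Kn(1+D)\le3KDn$. Since $n\le9D(t_0+n_0)$, a round multiplies $t_0+n_0$ by at most $30KD^2$. Thus the number $t_1$ of packets sent during all the rounds satisfies $t_1+n_0\le n_0(30KD^2)^R$. These packets have delay at most $Dt_1$.

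The final mixture $x$ minimizes $\max_ix_i(\hat\mu_i+\epsilon/4)$. Comparing with $x^*$ gives $x_i\mu_i\le1-\epsilon/2$ for all $i$. Except with probability $1/(2T^2)$, the work sent to each link in each interval $I$ after $t_1$ is then at most
$$
(1-\epsilon/2)|I|+D\sqrt{|I|\Lambda}\le|I|+D^2\Lambda/\epsilon.
$$
By (3), every later delay is at most $Dt_1+1+D^2\Lambda/\epsilon\le D(t_1+n_0)$. ∎

### 4.2 Lower Bound

If $D\le K$, round robin never queues. At $D=4K$ the delay is already exponential in $\sqrt K$.

**Theorem 4.3.** *Let $D\ge4K$. For every randomized algorithm there are constant service times $s_1,\dots,s_K\in[0,D]$, one of them zero, such that with probability at least $1/2$,*
$$
d_t\ge t\qquad\text{for every packet } t<(D/K)^{\sqrt K/8-1}.
$$

The best arm of this instance has delay zero on every packet, so all of this cost is regret. The regret stays exponential if the cost is capped at $\min\{1,d_t/D\}$. For $D\ge K^2$, Theorems 4.2 and 4.3 match up to the constant in the exponent.

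The proof first makes *every* link slow and shows that some link is unlikely to set a record. The agent cannot notice if that link is made fast.

**Proof.** The claim is empty for $K\le64$, so assume $K>64$. Set $Q=\sqrt{D/K}\ge2$ and $R=\lfloor\sqrt K/4\rfloor-1$. We consider the packets $t<Q^R$, extending the algorithm arbitrarily past $T$ if needed. These include all the packets in the statement.

Draw $X_1,\dots,X_K$ independently and uniformly from $[0,1]$, and set $s_j=KQ^{1+X_j}\in[KQ,D]$. Call such an instance *slow*. In Steps 1–4, fix the algorithm's random seed.

*Step 1: there are only $R$ rounds of feedback.* Some link receives at least $t/K$ of the first $t$ packets, so every slow instance has
$$
C_t\ge Qt. \tag{4}
$$
Let epoch $r\in[R]$ consist of the packets $Q^{r-1}\le t<Q^r$. By (4), no packet of an epoch is acknowledged during that epoch. The actions in epoch $r$ are therefore determined by the values $C_u$ from earlier epochs.

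*Step 2: a link with no record is invisible.* Suppose link $j$ sets no record among the first $t$ packets. Then lowering $s_j$, even to zero, leaves $(i_u,C_u)_{u\le t}$ unchanged. This follows by induction on $u$. The action $i_u$ is determined by the earlier values of $C$. If $i_u\ne j$, then $f_u$ is unchanged. If $i_u=j$, then $f_u$ can only decrease, so it stays at most $C_{u-1}$.

*Step 3: the links share a bounded amount of growth.* Let $C_{\rm last}$ be the acknowledgment time of the last packet considered. For $\lambda\in(KQ,C_{\rm last}]$, say that link $j$ *owns* $\lambda$ if the first packet with $f_t\ge\lambda$ is sent on $j$. Define
$$
W_j=\frac1{\log Q}\int_{KQ}^{C_{\rm last}}\mathbf 1[j\text{ owns }\lambda]\,\frac{d\lambda}{\lambda}.
$$
Since $C_{\rm last}\le(1+D)Q^R\le KQ^{R+3}$,
$$
\sum_jW_j\le R+2. \tag{5}
$$

*Step 4: a link that is likely to set a record owns much of the growth.* Fix $j$ and the other service times. Let $A_r\subseteq[0,1]$ be the set of values of $X_j$ for which the first record of link $j$ lies in epoch $r$.

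Take $x<x'$ in $A_r$, with service times $s<s'$. By Step 2, the two executions agree before epoch $r$. By Step 1, they also take the same actions during epoch $r$.

Let $t$ be the first record of link $j$ under $s$, and put $\lambda_0=f_t=C_t$. Then $\lambda_0\ge\max\{KQ,2t\}$. By (3), $\lambda_0=u+sn$ for some $u\le t$, where $n$ counts the packets sent on $j$ in $[u,t]$. In particular $sn\ge\lambda_0/2$. Under $s'$, packet $t$ therefore finishes no earlier than
$$
u+s'n\ \ge\ \lambda_0\,\frac{1+s'/s}{2}\ \ge\ \lambda_0\sqrt{s'/s}.
$$
Earlier packets on other links still finish by $\lambda_0$. So under $s'$, link $j$ owns all of $(\lambda_0,\lambda_0\sqrt{s'/s}\,]$, which gives $W_j\ge(x'-x)/2$.

It follows that $W_j\ge(x'-\inf A_r)/2$ for every $x'\in A_r$. Write $|A_r|$ for Lebesgue measure. Integrating over $X_j$ and applying Cauchy–Schwarz,
$$
\mathbb E_{X_j}W_j\ \ge\ \sum_{r=1}^R\frac{|A_r|^2}{4}\ \ge\ \frac1{4R}\Big(\sum_{r=1}^R|A_r|\Big)^2. \tag{6}
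$$

*Step 5: conclusion.* Let $P_j$ be the probability, over the seed and the slow instance, that link $j$ sets a record. By (6) and Jensen's inequality, $\mathbb EW_j\ge P_j^2/(4R)$. Then (5) gives $\sum_jP_j^2\le4(R+1)^2$, so some $j$ has
$$
P_j\le2(R+1)/\sqrt K\le1/2.
$$
Replace $s_j$ by zero. By Step 2 and (4), with probability at least $1/2$ we still have $d_t\ge(Q-1)t\ge t$ for all $t<Q^R$. By averaging, this holds for some fixed choice of the other service times. ∎

## 5 Shared Resources

We now return to the general networks of Section 3. A route may be fast in one mixture and slow in another, so the agent has to eliminate mixtures instead of arms.

### 5.1 Mixture Successive Elimination

Ordinary Successive Elimination plays uniformly over its active arms. Our algorithm keeps a polytope of active mixtures and plays near the point of largest entropy $H$. It works in *phases* of $N=nb$ packets, each made of $n$ *blocks* of $b$ packets. The parameters are
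$$
\zeta=\frac{\epsilon^2}{24D^2},\qquad \xi=\frac{\zeta}{6DK},\qquad \nu=\frac{\zeta\xi}{8K},
$$
$$
b=\Big\lceil\max\Big\{\frac{hD(1+B)}{\rho\zeta},\ \frac{h^2D^2\Lambda}{\nu^2}\Big\}\Big\rceil,\qquad n=\Big\lceil\Big(\frac{32KD}{\zeta\xi}\Big)^2\Lambda\Big\rceil.
$$
For the block $\{a+1,\dots,a+b\}$, define the observable quantity
$$
Y=C_{a+b}-\max\{C_a,\ a+b\}. \tag{7}
$$
Let $y_k$ be the average of $Y/b$ over the blocks of phase $k$. It measures the time that the phase needed per packet.

> **Algorithm 2: Mixture Successive Elimination (MSE).** In phase $k=1,2,\dots$:
> 1. Let $\mathcal P_k$ be the set of mixtures $x$ with $\langle\ell_{k'},x\rangle\le\rho$ for every fully acknowledged phase $k'$. Let $p_k$ maximize $H$ on $\mathcal P_k$. If $\mathcal P_k$ is empty, choose any mixture.
> 2. For each block, draw $w\in[0,1]^K$, $J\in[K]$ and $\sigma\in\{-1,1\}$ independently and uniformly. Overwrite $w_J$ by $(1+\sigma)/2$ and set $z=p_k+\xi w$. Draw the block's arms independently from $z/\|z\|_1$.
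> 3. Continue to the next phase without waiting. Once phase $k$ is acknowledged, let $\tilde\ell$ be the average over its blocks of
> $$\hat g=\frac{2K\sigma}{\xi}\,\|z\|_1\,\frac Yb\,\mathbf e_J,$$
> and set $\ell_k(i)=(1-\zeta/D)\min\{D,\max\{0,\tilde\ell(i)-\zeta\}\}$.

For the analysis, continue the process after $T$ with zero service times. The load condition still holds. A phase lying entirely after $T$ has $y_k=0$ and $\ell_k=0$.

**Lemma 5.1 (Safe Elimination).** *We always have $\ell_k\in[0,D]^K$ and $0\le y_k\le2D$. With probability at least $1-T^{-2}$, every phase satisfies*
$$
\langle\ell_k,x^*\rangle\le\rho\qquad\text{and}\qquad\langle\ell_k,p_k\rangle\ge y_k-5\zeta.
$$

The proof is in Appendix A. Assume this event for the rest of Sections 5.1 and 5.2. The sets $\mathcal P_k$ are nested and contain $x^*$. Hence
$$
\phi_k=\exp\big((\alpha+1)H(p_k)\big)
$$
is nonincreasing in $k$ and lies in $[1,K^{\alpha+1}]$. The next lemma says that when a phase multiplies the backlog by $y_k$, its feedback divides $\phi$ by more than $y_k$.

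**Lemma 5.2.** *Suppose $\ell_k$ is available when phase $k'>k$ begins. Then*
$$
y_k\,\phi_{k'}\le(1-\zeta)\,\phi_k.
$$
*If also $y_k>1-\zeta$, then $H(p_k)-H(p_{k'})\ge12\zeta$.*

**Proof.** If $y_k\le1-\zeta$, the claim follows from $\phi_{k'}\le\phi_k$. Otherwise put $y'=\langle\ell_k,p_k\rangle$ and $\Delta=H(p_k)-H(p_{k'})$. By Lemma 5.1, $y'\ge1-6\zeta\ge1-\epsilon/2$.

If $p$ maximizes entropy on a convex set containing $q$, then $\operatorname{KL}(q\|p)\le H(p)-H(q)$ [23]. Apply this to $p_k$ and $p_{k'}$. Then apply data processing to the channel $i\mapsto\mathrm{Bernoulli}(\ell_k(i)/D)$. Since $\langle\ell_k,p_{k'}\rangle\le\rho<y'$, we obtain
$$
\Delta\ \ge\ \operatorname{kl}(\rho/D,\,y'/D)\ \ge\ \frac{\epsilon^2}{2D^2}=12\zeta,
$$
where the second step is Pinsker's inequality.

As $\Delta$ is finite, $y'<D$. By (1), $y'\le e^{\alpha\Delta}$, which is trivial when $y'\le1$. Using $y'\ge1/2$,
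$$
\frac{y_k}{1-\zeta}\le y'\,\frac{1+10\zeta}{1-\zeta}\le e^{\alpha\Delta+12\zeta}\le e^{(\alpha+1)\Delta}.\qquad∎
$$

Below, $\Gamma$ denotes a polynomial of absolute degree in $K,D,h,1+B,1/\rho,1/\epsilon$ and $\log(2mT)$.

**Theorem 5.3.** *In every network with load $\rho$ and burst $B$, with probability at least $1-T^{-2}$, MSE satisfies*
$$
d_{\max}\le\Gamma K^{\alpha}\qquad\text{and}\qquad\sum_{t\le T}d_t\le\Gamma\,(T+K^{2\alpha}).
$$

The second bound shows that the exponential price is paid only once, even when the service times change adversarially.

**Proof.** *A single queue of phases.* Set $c_0=0$ and $c_k=\max\{c_{k-1},k\}+y_k$. Applying (7) to the blocks of phase $k$ in turn gives
$$
C_{kN}\le\max\{C_{(k-1)N},\,kN\}+Ny_k.
$$
By induction $C_{kN}\le Nc_k$. So each packet $t$ of phase $k$ has
$$
d_t\le N(c_k-k+1). \tag{8}
$$

Start a new *busy period* at every phase $k$ with $c_{k-1}\le k$. Busy periods are finite, because eventually $y_k=0$. Consider one consisting of the phases $k_0,\dots,k_1$, and let $U=k_1-k_0+1$ be its length. Within it, $c_k=k_0+y_{k_0}+\dots+y_k$. We also have $k_1\le c_{k_1}\le k_1+1$. By (8), all its delays are at most $2NU$.

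*The length of a busy period.* The intervals $I_k=(c_k-y_k,c_k]$, for $k_0\le k\le k_1$, cover $(k_0,k_1]$. Let $L=\lceil2D\rceil+1$. For $u\in I_k$, the index $k'=\lceil u\rceil+L$ satisfies $k'-1\ge c_k$. So phase $k$ is acknowledged before phase $k'$ begins, and Lemma 5.2 gives
$$
\int_{I_k}\phi_{\lceil u\rceil+L}\,du\le(1-\zeta)\phi_k.
$$
Write $\Phi=\sum_{k=k_0}^{k_1}\phi_k$. Summing over the busy period,
$$
(1-\zeta)\Phi\ \ge\ \sum_{k=k_0+1}^{k_1}\phi_{k+L}\ \ge\ \Phi-(L+1)\phi_{k_0}.
$$
Since $\Phi\ge U\phi_{k_1}$, we conclude that
$$
U\le\frac{L+1}{\zeta}\,\theta,\qquad\text{where }\theta=\frac{\phi_{k_0}}{\phi_{k_1}}\le K^{\alpha+1}.
$$
This proves the bound on $d_{\max}$.

*Total cost.* The busy period costs at most $2N^2U^2$. At most $T$ busy periods contain a packet $t\le T$. Their ratios $\theta$ are at least $1$, and their product is at most $K^{\alpha+1}$. Therefore
$$
\sum\theta^2\le T+\prod\theta^2\le T+K^{2\alpha+2},
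$$
which proves the second bound. ∎

### 5.2 Immediate Feedback and Windows

**Theorem 5.4.** *Under either of the following changes to Protocol 1, some algorithm has $d_{\max}\le\Gamma$ with probability at least $1-T^{-2}$.*

1. *The agent is told $d_t$ immediately after sending packet $t$.*
2. *The agent may hold packets and release them later, in order, choosing their arms at release. Holding time counts toward the delay.*

**Proof.** In the first case, run MSE and compute $\ell_k$ as soon as phase $k$ is sent.

In the second case, release all of phase $k$ at time $\max\{kN,C_{(k-1)N}\}$. This release time replaces $t$ inside the maximum in (2), and replaces $a+b$ inside the maximum in (7). Appendix A covers this variant, and (8) still holds.

In both cases $\ell_k$ is available for phase $k+1$. By Lemma 5.2, at most $\log K/(12\zeta)$ phases have $y_k>1$. Each of them raises $c_k-k$ by at most $2D$. Every other phase has $c_k-k\le\max\{c_{k-1}-(k-1),1\}$. By (8),
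$$
d_{\max}\le N\Big(2+\frac{D\log K}{6\zeta}\Big).\qquad∎
$$

This theorem applies in particular to the instances of Theorem 4.3, with $\rho=1/2$ and $B=0$.

### 5.3 Lower Bound

**Theorem 5.5.** *Fix $D\ge2$, $\rho\in(0,1)$ and $0<\alpha'<\alpha$. There is $c>0$ such that the following holds as $K\to\infty$. For every randomized algorithm there is a network with constant service times, load $\rho$, $B=0$, $h=1$ and $\log m=O(\log^5K)$ in which, with probability $1-o(1)$,*
$$
d_t\ge ct\qquad\text{for every packet }t\le K^{\alpha'}.
$$

For $T\ge K^{\alpha'}$, the peak delay is thus $\Omega(K^{\alpha'})$ and the total cost is $\Omega(K^{2\alpha'})$. Theorem 5.3 depends on $m$ only through $\log m$, so both of its exponents are optimal up to an absolute additive constant.

**Construction.** By (1) and continuity, we can choose $y\in(1,D)$, $\gamma\in(0,\rho/3)$ and $\beta>0$ such that
$$
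q:=(1-\gamma)^2y>1,\qquad \beta\operatorname{kl}\Big(\frac{\rho-2\gamma}{D},\frac yD\Big)<1,\qquad \beta\log q>\alpha'. \tag{9}
$$
Let $M=\lfloor\beta\log K\rfloor$ and $k=\lceil\log^4K\rceil$. Draw $v_1,\dots,v_M\in\{0,D\}^K$ with independent entries of mean $y$, and set $\lambda_j=1-j\gamma/M$.

The graph has no edges. For each $j\in[M]$, *layer* $j$ has one station for every set $S$ of $k$ arms. At that station, arm $i$ needs time $\lambda_jD$ if $i\in S$, and time $\lambda_jv_j(i)$ otherwise. The factors $\lambda_j$ let each layer hide the later ones. The sets $S$ prevent the agent from exposing a later layer by concentrating on a few arms.

**Lemma 5.6.** *With probability $1-o(1)$, this network has load $\rho$ with $B=0$.*

The proof is in Appendix B.

**Proof of Theorem 5.5.** For a vector $\mathbf n\in\mathbb N^K$ of packet counts, with total $|\mathbf n|$, define
$$
V(v,\mathbf n)=\max_{|S|=k}\Big\{\sum_{i\in S}D\,n_i+\sum_{i\notin S}v(i)\,n_i\Big\}.
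$$
Let $\mathbf n_{u,t}$ count the arms used by packets $u,\dots,t$. Then (2) gives
$$
C_t=\max_{u\le t}\ \max_{j\le M}\ \{u+\lambda_jV(v_j,\mathbf n_{u,t})\}. \tag{10}
$$

*Concentration.* Changing $v(i)$ from $D$ to $0$ lowers $V$ by at most $Dn_i$. It also lowers $V$ by at most $D|\mathbf n|/k$. Indeed, there is no loss if $i$ is in the optimal set $S$, and otherwise we can exchange $i$ for the member of $S$ with the smallest count. The squares of these bounded differences sum to at most $D^2|\mathbf n|^2/k$.

Let $\eta=\gamma/(2M)$ and $\bar V(\mathbf n)=\mathbb EV(v_1,\mathbf n)\ge y|\mathbf n|$. By McDiarmid's inequality [24], for each fixed $\mathbf n\ne0$ and each $j$,
$$
(1-\eta)\bar V(\mathbf n)\le V(v_j,\mathbf n)\le(1+\eta)\bar V(\mathbf n), \tag{11}
$$
except with probability $2e^{-2\eta^2k/D^2}=e^{-\Omega(\log^2K)}$.

For $j'>j$ we have $\lambda_{j'}(1+\eta)\le\lambda_j(1-\eta)$. So if (11) holds for all of the layers $j,\dots,M$, then
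$$
\lambda_jV(v_j,\mathbf n)\ge q|\mathbf n|\qquad\text{and}\qquad\lambda_jV(v_j,\mathbf n)\ge\lambda_{j'}V(v_{j'},\mathbf n)\quad\text{for all }j'>j. \tag{12}
$$

*One layer per round trip.* Extend the algorithm arbitrarily past $T$. For $j\in[M]$, define *simulation $j$* by running it on the packets $t<q^j$ with altered feedback. Only the packets $u<q^{j-1}$ are acknowledged, at the times computed from layers $1,\dots,j-1$ alone. All simulations use the same seed as the real execution.

The actions of simulation $j$ are independent of $v_j,\dots,v_M$. Take a union bound over at most $M^2q^{2M}=K^{O(1)}$ events. With probability $1-o(1)$, (12) holds for every $j$ and for the count vector of every interval of simulation $j$. Assume this event.

We show by induction on $j$ that the real execution takes the same actions as simulation $j$ for all $t<q^j$. By (10) and (12), this claim has two consequences for those packets: $C_t\ge qt$, and $C_t$ equals the value computed from layers $1,\dots,j$ alone.

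Suppose the claim holds for $j-1$, which is vacuous when $j=1$. Suppose also that the real execution and simulation $j$ agree on all actions before some $t<q^j$, and consider a packet $u<t$.

- If $u<q^{j-1}$, its acknowledgment time is the same in both, by the claim for $j-1$.
- If $u\ge q^{j-1}$, then (12) applied to $[1,u]$ gives $C_u\ge qu\ge q^j>t$. So it is unacknowledged in both.

The algorithm sees the same history at time $t$ and takes the same action. This completes the induction.

Hence $d_t\ge(q-1)t$ for all $t<q^M$. By (9), $q^M>K^{\alpha'}$ for large $K$. By Lemma 5.6 and averaging, some fixed network of load $\rho$ has this property with probability $1-o(1)$ over the seed. ∎

## 6 Discussion

Without queues, delay as cost is paid for by waiting for the best arm. With queues and in-order acknowledgments, the agent waits for its own earlier mistakes, and the price is exponential even when the best arm has no delay. Immediate feedback and the option to hold packets each restore a polynomial bound.

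Several questions remain open. Both lower bounds use the fact that an acknowledgment reports a maximum over parallel queues. With selective acknowledgments, one packet per link solves the instance of Theorem 4.3. We do not know whether an exponential lower bound holds for static networks with shared links, overtaking and selective acknowledgments.

Theorem 4.2 is a high-probability bound, and we do not prove a matching bound in expectation. The network of Theorem 5.5 has quasi-polynomially many stations, so the exponent for static networks of polynomial size may be smaller than $\alpha$. Finally, we have not optimized the polynomial $\Gamma$.

## Appendix A: Proof of Lemma 5.1

Let $\tau_t$ be the release time of packet $t$. In Protocol 1, $\tau_t=t$. We use only that the release times within a block are nondecreasing and are determined before the block's randomness is drawn. This also covers Theorem 5.4.

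**A convex function for each block.** Fix a block $\{a+1,\dots,a+b\}$, and condition on all actions and service times of earlier packets. A *path* is a sequence of cells $(t,j)$ in the block that ends with $t=a+b$. Each step either increases $t$ by one or follows an edge of the graph. A path has at most $b+h$ cells. It consists of at most $h$ *segments*, each an interval of packets at one station.

For a path $\pi$ starting at $(u,j)$, let $\beta_\pi=\tau_u$ if $u>a+1$, and $\beta_\pi=\max\{\tau_u,C_{a,j}\}$ if $u=a+1$. Unrolling (2) gives
$$
\frac Yb=\max_\pi\Big\{\frac1b\sum_{(t,j)\in\pi}s_t(i_t,j)-\kappa_\pi\Big\},\qquad\kappa_\pi=\frac{\max\{C_a,\tau_{a+b}\}-\beta_\pi}{b}. \tag{13}
$$
The numbers $\kappa_\pi$ are determined by the past. They are nonnegative, and at least one is zero. In particular $0\le Y/b\le2D$, so $0\le y_k\le2D$.

Let $g_\pi=\frac1b\sum_{(t,j)\in\pi}\mu_t(\cdot,j)$. Applying the load condition to each segment and using the choice of $b$,
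$$
g_\pi\in[0,D+\zeta]^K,\qquad\langle g_\pi,x^*\rangle\le\rho+\frac{h(1+B)}b\le\rho\Big(1+\frac\zeta D\Big). \tag{14}
$$
For $z\in\mathbb R_{\ge0}^K$, define
$$
F(z)=\max_\pi\langle g_\pi-\kappa_\pi\mathbf 1,\,z\rangle.
$$
This function is nonnegative and positively homogeneous. Paths with $\kappa_\pi>2D$ can be dropped from the maximum. So $F$ is a maximum of linear functions with coefficients in $[-2D,2D]$, and it is $2D$-Lipschitz in $\|\cdot\|_1$.

**Noise within a block.** Let $x=z/\|z\|_1$ be the mixture played in the block. Given the past and $z$, the variables $s_t(i_t,j)$ at a fixed station are independent, with means $\langle x,\mu_t(\cdot,j)\rangle$. The sum over a segment is within $D\sqrt{b\Lambda}$ of its mean, except with probability $2e^{-2\Lambda}$. Packets after $T$ contribute nothing, so there are at most $mT^2$ such events over all blocks. When they all hold, (13) gives
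$$
|Y/b-F(x)|\le hD\sqrt{\Lambda/b}\le\nu. \tag{15}
$$

**The gradient estimate.** Fix a phase and write $p=p_k$. Note that $1\le\|z\|_1\le2$. For each block, define
$$
g^\circ=\frac{2K\sigma}{\xi}F(z)\,\mathbf e_J.
$$
By homogeneity and (15), $\|\hat g-g^\circ\|_\infty\le4K\nu/\xi=\zeta/2$.

Let $w'$ be uniform on $[0,1]^K$. The $i$-th coordinate of $\mathbb E[g^\circ\mid\text{past}]$ is
$$
\frac1\xi\,\mathbb E_{w'}\Big[F(p+\xi w')\big|_{w'_i=1}-F(p+\xi w')\big|_{w'_i=0}\Big]=\mathbb E_{w'}\,\partial_iF(p+\xi w'),
$$
by the fundamental theorem of calculus.

Let $\bar\ell$ be the average of $\mathbb E_{w'}\nabla F(p+\xi w')$ over the blocks of the phase, each with its own $F$. Every coordinate of $g^\circ$ lies in $[-8KD/\xi,8KD/\xi]$. By Azuma–Hoeffding and the choice of $n$, each coordinate of the average of $g^\circ$ is within $\zeta/2$ of $\bar\ell$, except with probability $2e^{-2\Lambda}$. Therefore
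$$
\|\tilde\ell-\bar\ell\|_\infty\le\zeta.
$$
Over all phases that contain a packet $t\le T$, the total failure probability is at most $2(mT^2+KT)e^{-2\Lambda}\le T^{-2}$. Later phases satisfy the lemma trivially.

**The mixture $x^*$ is not eliminated.** Almost everywhere, $\nabla F=g_\pi-\kappa_\pi\mathbf 1$ for some path $\pi$. Hence $\bar\ell\le\bar g$ coordinatewise, where $\bar g\ge0$ is a convex combination of vectors satisfying (14). It follows that $\ell_k\le(1-\zeta/D)\bar g$, and
$$
\langle\ell_k,x^*\rangle\le(1-\zeta/D)(1+\zeta/D)\rho\le\rho.
$$

**The constraint is large at $p$.** Since $\bar\ell(i)\le D+\zeta$, the clipped value of $\tilde\ell(i)-\zeta$ is at least $\bar\ell(i)-2\zeta$. The factor $1-\zeta/D$ loses at most another $\zeta$. Thus $\ell_k(i)\ge\bar\ell(i)-3\zeta$.

In each block, homogeneity gives $\langle\nabla F(z'),z'\rangle=F(z')$ for almost every $z'=p+\xi w'$. So
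$$
\langle\nabla F(z'),p\rangle=F(z')-\xi\langle\nabla F(z'),w'\rangle\ge F(p)-4DK\xi.
$$
On the other hand, $F(x)\le F(z)$ because $F\ge0$ and $\|z\|_1\ge1$. By (15),
$$
Y/b\le F(z)+\nu\le F(p)+2DK\xi+\nu.
$$
Averaging over the blocks,
$$
y_k\le\langle\bar\ell,p\rangle+6DK\xi+\nu\le\langle\bar\ell,p\rangle+2\zeta\le\langle\ell_k,p\rangle+5\zeta.\qquad∎
$$

## Appendix B: Proof of Lemma 5.6

Let $\omega=\lfloor M(\rho-2\gamma)/D\rfloor$. Let $A$ be the set of arms $i$ with $v_j(i)=D$ for exactly $\omega$ layers $j$. The standard lower bound on a binomial probability gives
$$
\Pr[i\in A]\ \ge\ \frac1{M+1}\exp\big(-M\operatorname{kl}(\omega/M,\ y/D)\big).
$$
By (9), this is at least $K^{-1+2c'}$ for some constant $c'>0$ and all large $K$. These events are independent across arms, so $|A|\ge K^{c'}$ with probability $1-o(1)$.

Condition on such a set $A$, and let $x^*$ be uniform on it. For each $j$, the variables $(v_j(i))_{i\in A}$ are independent. By symmetry, their mean is $D\omega/M\le\rho-2\gamma$. Hoeffding's inequality and a union bound over the $M$ layers give $\langle v_j,x^*\rangle\le\rho-\gamma$ for all $j$, with probability $1-o(1)$.

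At every station of layer $j$, the mean service time under $x^*$ is then at most
$$
\langle v_j,x^*\rangle+Dk/|A|\le\rho
$$
for large $K$. ∎
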